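# Top-k Selection based on Damped Random Walks: The Damping Factor Sets the Exponent of the Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of the best $\kappa$ out of $K$ options from noisy pairwise comparisons, when the options are ranked by a random walk on the preference matrix (PageRank) with a fixed damping factor $\alpha\in(0,1)$. The matrix is reciprocal, with each option tied with itself, and is otherwise arbitrary. For $\kappa\le K/2$ and a sufficiently small relative gap $\epsilon$ between the $\kappa$th and $(\kappa+1)$st scores, we show that the minimax number of comparisons is, up to logarithmic factors,
$$\frac{K\kappa^{\alpha}}{\epsilon}+\frac{K+\kappa^{2\alpha}}{\epsilon^{2}} .$$
Selecting the better half therefore requires order $K^{1+\alpha}$ comparisons even at a small constant gap. For non-adaptive sampling and $\kappa\ge2$, the rate is $K^2\kappa^\alpha/\epsilon^2$. Our lower bounds are tight because of an exact extremal result: the PageRank vector of every preference matrix is majorized by that of a linear order.

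## 1. Introduction

Suppose that $\kappa$ out of $K$ options are to be selected, and that the only available experiment is a noisy comparison of two options. Preferences may be cyclic, so a ranking procedure is needed to say which options are best. Busa-Fekete et al. (2013) proposed racing algorithms for three such procedures: Copeland's ranking, the sum of expectations, and the random walk (RW) ranking. They bounded the sample complexity for the first two and left the third open.

In a footnote, they report that their implementation damps the walk with the factor $\alpha=0.98$ to make it irreducible. We take this damped ranking as the target and ask how far any sampling strategy could improve on theirs. It turns out that $\alpha$ appears in the *exponent* of the answer.

Fix $\alpha\in(0,1)$, let $\kappa\le K/2$, and assume that the $\kappa$th score exceeds the next one by a factor $1+\epsilon$, where $\epsilon$ is below a constant depending on $\alpha$. We prove that every algorithm with error probability $\delta\le1/4$ needs order $H\log(1/\delta)$ comparisons in the worst case, where
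$$H=\frac{K\kappa^{\alpha}}{\epsilon}+\frac{K+\kappa^{2\alpha}}{\epsilon^{2}} . \tag{1}$$
We also give an algorithm that attains this bound up to a factor polylogarithmic in $K/\epsilon$. For $\alpha=0.98$ and a small fixed gap, the optimal exponent of $K$ is thus $1$ for finding the winner and $1.98$ for finding the better half.

The difficulty comes from an amplification effect. A chain of $\kappa$ linearly ordered options collects the mass of the walk, and its top option obtains about $\kappa^\alpha$ times the average score. Beating that option with a probability of order $\kappa^{-\alpha}$ then changes an ordinary score by a constant factor. Every candidate has to be tested for such rare wins. To show that nothing worse can happen, we prove that no preference matrix concentrates the walk more than a linear order does.

Section 2 fixes the setting, and Section 3 presents the extremal result. The lower bound is given in Section 4 and the matching sampling strategy in Section 5. Section 6 treats non-adaptive sampling, and Section 7 discusses related work. All proofs are in the appendices.

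## 2. Problem Setting and Terminology

Throughout, $\alpha\in(0,1)$ is fixed. The symbols $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ hide positive constants that depend on $\alpha$ only, and $c,C$ denote such constants. For a vector $x$, we write $x(A)=\sum_{i\in A}x_i$, and $x_{(1)}\ge x_{(2)}\ge\dots$ for its sorted entries.

### 2.1. Random Walk Ranking

A *preference matrix* on the options $o_1,\dots,o_K$ is a matrix $Y\in[0,1]^{K\times K}$ with $y_{i,j}+y_{j,i}=1$ for all $i,j\in[K]$. In particular, $y_{i,i}=1/2$. It is a *linear order* if, after relabeling, $y_{i,j}=1$ for all $i<j$.

A comparison of $o_i$ with $o_j$ is won by $o_i$ with probability $y_{i,j}$, independently of the past. Outcomes worth half a point reduce to this model by a coin toss.

Let $d_j=\sum_i y_{i,j}$ be the total loss of $o_j$, and let $D=\operatorname{diag}(d_1,\dots,d_K)$. The column-stochastic matrix $S=YD^{-1}$ describes a walk that moves from losers to winners. (The normalizing sum printed in Busa-Fekete et al. (2013) carries the other index; we use the version that makes $S$ stochastic.) The *score vector* $v$ is the stationary distribution of $\alpha S+\frac{1-\alpha}{K}\mathbf 1\mathbf 1^\top$. With $b=(1-\alpha)/K$ and $\pi_j=v_j/d_j$, it satisfies
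$$v_i=d_i\pi_i=b+\alpha\sum_j y_{i,j}\pi_j . \tag{2}$$
Equivalently, $v=bG\mathbf 1$, where $G=(I-\alpha S)^{-1}=\sum_{\ell\ge0}(\alpha S)^\ell$.

The losses of any $k$ options sum to at least $k^2/2$ (Landau, 1953). The $k$th smallest loss is therefore at least $k/2$, which gives
$$|\{j:d_j\le r\}|\le 2r,\qquad \sum_j \frac1{d_j}\lesssim\log 2K,\qquad \sum_j\frac1{d_j^2}\lesssim 1. \tag{3}$$

### 2.2. Top-k Selection

The average score is $1/K$, so we measure gaps on a relative scale. Put $w=v_{(\kappa+1)}$, and let $\mathcal Y_\epsilon$ be the set of preference matrices with $v_{(\kappa)}\ge(1+\epsilon)w$.

An algorithm is *$(\epsilon,\delta)$-correct* if, for every $Y\in\mathcal Y_\epsilon$, it stops almost surely and returns the $\kappa$ options of highest score with probability at least $1-\delta$. Its *sample complexity* is the supremum over $\mathcal Y_\epsilon$ of its expected number of comparisons. We always assume $0<\epsilon\le1$ and $0<\delta\le1/4$, and we write $L=\log(2K/\epsilon)$.

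## 3. Concentration of the Random Walk

Landau's inequalities say that the numbers of wins in a tournament are majorized by those of a linear order. The same is true of RW scores, although they depend nonlinearly on $Y$. Define
$$\Gamma_k=\prod_{i=1}^k\frac{2i-1+\alpha}{2i-1-\alpha}.$$
The logarithm of the $i$th factor is $\alpha/i+O(i^{-2})$, so $\Gamma_k\asymp k^\alpha$.

**Theorem 1.** *For every preference matrix and every $k\in[K]$,*
$$v_{(1)}+\dots+v_{(k)}\ \le\ \frac kK\cdot\frac{\Gamma_K}{\Gamma_k}.$$
*A linear order attains equality for all $k$ simultaneously.*

In particular, the largest possible score is of order $K^{\alpha-1}$. The proof reduces the claim to a bound on a ratio of determinants, which is then compared with the undamped case through traces of matrix exponentials.

Applying the same bounds to submatrices lets us compare scores with one another.

**Corollary 2.** *For every preference matrix:*

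*(a) $\pi([K])\lesssim v_{(1)}$;*

*(b) $v_{(j)}\lesssim (k/j)^\alpha\, v_{(k+1)}$ for $1\le j\le k<K$;*

*(c) $v_i\gtrsim d_i^{-\alpha}\,v_{(1)}$ for all $i$.*

By (b), no score exceeds the selection threshold $w$ by more than a factor of order $\kappa^\alpha$.

## 4. Lower Bound

Our hard instances consist of a *ladder* $\{1,\dots,\kappa-1\}$ and a *crowd* $Q=\{\kappa,\dots,K\}$. Each $i\in Q$ has two parameters $\theta_i,\rho_i\in[0,1/8]$, with $\sum_i\theta_i\le1$.

- The ladder is linearly ordered, with $o_1$ at the top.
- The ladder always beats the crowd, except that $y_{i,1}=\theta_i$ for $i\in Q$.
- Within the crowd, $y_{i,l}=1/2+\rho_i-\rho_l$.

For $\kappa=1$, the ladder is empty and we put $\theta_i=0$.

If the $\theta_i$ are small enough, the whole ladder is selected and one place remains for the crowd. A crowd member can win it through an advantage of order $\epsilon$ in $\rho_i$, or through an advantage of order $\epsilon\kappa^{-\alpha}$ in $\theta_i$. An algorithm must rule out both possibilities for every member it rejects.

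**Theorem 3.** *There is $\epsilon_0=\epsilon_0(\alpha)>0$ such that, for $1\le\kappa\le K/2$ and $\epsilon\le\epsilon_0$, every $(\epsilon,\delta)$-correct algorithm has sample complexity at least $cH\log(1/\delta)$.*

In all these instances, the relation $y_{i,j}\ge1/2$ is transitive. The bound thus persists under weak stochastic transitivity.

The rate (1) has three regimes:

| Condition | Order of $H$ |
|---|---|
| $\epsilon\ge\max\{\kappa^{-\alpha},\kappa^\alpha/K\}$ | $K\kappa^\alpha/\epsilon$ |
| smaller $\epsilon$, and $\kappa^{2\alpha}\le K$ | $K/\epsilon^2$ |
| smaller $\epsilon$, and $\kappa^{2\alpha}>K$ | $\kappa^{2\alpha}/\epsilon^2$ |

The last regime exists only for $\alpha>1/2$.

## 5. Sampling Strategy

We run the power iteration for (2), replacing each matrix-vector product by an unbiased estimate. Let $T\lesssim L$ be the smallest integer with $\alpha^T\le\epsilon b/8$, and put $\gamma=\epsilon/(8T)$.

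### 5.1. Pilot Phase

To estimate $d_j$, we compare $o_j$ with uniformly random options, itself included, until it has lost $M_1=\lceil CL/\gamma^2\rceil$ times. If this takes $\tau_j$ comparisons, we set $\hat d_j=KM_1/\tau_j$.

We also need rough estimates of $v_{(1)}$ and $w$. A step of the walk from $o_j$ is simulated by comparing $o_j$ with uniformly random options until one beats it. Starting at a uniform option and stopping with probability $1-\alpha$ before each step yields an exact draw from $v$.

We draw until $\kappa+1$ options have each appeared $M_2=\lceil CL\rceil$ times. Let $\tau'$ and $\tau''$ be the numbers of draws at which the first and the $(\kappa+1)$st option reach this count. Our estimates of $v_{(1)}$ and $w$ are $\hat u=M_2/\tau'$ and $\hat w=M_2/\tau''$.

### 5.2. Sampled Power Iteration

The options are grouped into blocks $B_r=\{j:2^r\le\hat d_j<2^{r+1}\}$, $r\in\mathbb Z$. Given weights $p\ge0$, Procedure 2 estimates the flow $\sum_{j\in B}y_{i,j}p_j$ from a block $B$ to $o_i$.

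The procedure uses a primitive $\mathrm{Wins}(\mu)$. For each $j\in B$, this primitive makes a Poisson number, with mean $\mu p_j$, of fresh comparisons between $o_i$ and $o_j$. It returns the total number won by $o_i$. A first call reveals the size of the flow, and a second call samples large flows more intensively.

**Algorithm 1** $\mathrm{SPI}(\kappa,\epsilon)$

1. Run the pilot phase and put $\hat D=\operatorname{diag}(\hat d_1,\dots,\hat d_K)$.
2. Put $\sigma=c_1\epsilon\hat w/\sqrt L$ and $\beta=c_1\epsilon^2\hat u/L^2$, for a small constant $c_1$.
3. Put $x^0=b\mathbf 1$.
4. For $\ell=1,\dots,T$ and all $i$, put $x^\ell_i=b+\alpha\sum_B\mathrm{FLOW}(i,B,\hat D^{-1}x^{\ell-1})$, summing over the nonempty blocks.
5. Perform lines 3–4 independently $\lceil CL\rceil$ times and return the coordinatewise median of the vectors $x^T$.

**Procedure 2** $\mathrm{FLOW}(i,B,p)$

1. $W=\mathrm{Wins}(1/\sigma)$.
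2. $\mu=1/\beta+(W+1)/\sigma$.
3. Return $\mathrm{Wins}(\mu)/\mu$.

Capping the number of comparisons of SPI and taking medians over independent trials gives the following guarantee, which needs no gap assumption.

**Theorem 4.** *Let $1\le\kappa<K$. For every preference matrix, $CHL^4\log(1/\delta)$ comparisons suffice to compute a vector $\hat v$ that, with probability at least $1-\delta$, satisfies*
$$|\hat v_i-v_i|\le\epsilon\max\{v_i,w\}\quad\text{for all } i\in[K]. \tag{4}$$

### 5.3. Selection and Racing

If the gap is known, we apply Theorem 4 with accuracy $\epsilon/4$ and select the $\kappa$ largest estimates.

Otherwise, we race in rounds $r=1,2,\dots$, using accuracy $\epsilon_r=2^{-r}$ and error probability $\delta/(2r^2)$. We stop and select the $\kappa$ largest estimates as soon as $(1-\epsilon_r)\hat v_{(\kappa)}>(1+\epsilon_r)\hat v_{(\kappa+1)}$.

**Corollary 5.** *The first method is $(\epsilon,\delta)$-correct and uses $O(HL^4\log(1/\delta))$ comparisons. For every $Y\in\mathcal Y_\epsilon$, with probability at least $1-\delta$, the second method returns the top-$\kappa$ set after $O(HL^4\log(L/\delta))$ comparisons, without knowing $\epsilon$.*

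Theorem 3 is therefore tight up to a factor $O(L^4)$.

The same results apply to estimating *all* scores to a small constant relative error. Theorem 4 with $\kappa=K-1$ provides such estimates, and they solve the selection problem for $\kappa=\lfloor K/2\rfloor$. Their worst-case cost is thus $K^{1+\alpha}$, up to logarithmic factors.

## 6. A Special Case: Non-adaptive Sampling

Busa-Fekete et al. (2013) found experimentally that their strategies need far fewer comparisons than uniform sampling. We can quantify the gain from adaptivity for the damped RW ranking. An algorithm is *non-adaptive* if it chooses all its comparisons, possibly at random, before seeing any outcome.

**Theorem 6.** *Let $2\le\kappa\le K/2$ and $\epsilon\le\epsilon_0$, and put $H'=K^2\kappa^\alpha/\epsilon^2$. Every non-adaptive $(\epsilon,\delta)$-correct algorithm has sample complexity at least $cH'\log(1/\delta)$. There is one with sample complexity at most $CH'L^3\log(1/\delta)$.*

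Up to logarithmic factors, the minimax gain from adaptivity is
$$\frac{H'}{H}=\frac{K^2\kappa^\alpha}{\epsilon K\kappa^\alpha+K+\kappa^{2\alpha}}\ \in\ \Big[\frac K3,\ \frac{K^{3/2}}2\Big].$$
It has order $K^{3/2}$ when $\alpha\ge1/2$, $\kappa^{2\alpha}\asymp K$ and $\epsilon\le K^{-1/2}$.

## 7. Related Work

The selection problem is due to Busa-Fekete et al. (2013), and Bengs et al. (2021) survey later developments. For the sum of expectations, Heckel et al. (2019) obtained nearly matching bounds, which are near-linear in $K$ at a constant gap. We are not aware of earlier matching bounds for the damped RW ranking of an arbitrary preference matrix.

Random walks also serve as estimators in the Bradley–Terry model (Negahban et al., 2012; Chen et al., 2019). For latent utility models, Goldberger & Rudi (2026) give a top-$k$ algorithm that is optimal as $\delta\to0$. In those settings, the target is defined by model parameters rather than by the walk. Rowland et al. (2019) bound the sample complexity of a different Markov chain ranking of agents. Dey (2017) shows that a deterministic algorithm must query all edges of a noiseless tournament, in the worst case, to find its Markov set.

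Closest in technique is the work of Thorup et al. (2025), who estimate the PageRank of one node of a directed graph from neighbor and degree queries. Their exponent also depends on the damping factor when in-degrees are bounded, and they too follow a Monte Carlo phase by randomized propagation. In our setting there is no degree bound, and the exponent comes from reciprocity alone.

Several of our tools are known. The first step of Lemma 7 is an instance of the determinant formula for walk generating functions (Irving & Omar, 2024, Lemma 1). The resulting cancellation of even closed walks in tournaments is familiar from that paper and from Grinberg & Stanley (2023). Expressing the PageRank of a set through expected visits follows de Kerchove et al. (2008), who optimize over the outgoing links of that set. Our algorithm uses endpoint sampling (Fogaras et al., 2005), inverse sampling (Dagum et al., 2000) and stratified allocation (Neyman, 1934).

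## 8. Conclusion and Future Work

For $\kappa\le K/2$ and small relative gaps, we determined the minimax sample complexity of top-$\kappa$ selection under the damped RW ranking, up to logarithmic factors. Its exponent reflects how strongly a preference matrix can concentrate the walk, and linear orders are exactly extremal in this respect.

Our constants depend on $\alpha$, so the results do not cover the undamped walk or a damping factor that tends to one with $K$. The precise logarithmic factors and the range $\kappa>K/2$ of the lower bound also remain open.

## Appendix A. Proofs for Section 3

For $A\subseteq[K]$, let $Y_A$ be the principal submatrix on $A$, which is again a preference matrix. Let $d^A_j\le d_j$ be its column sums and $D_A$ their diagonal matrix. Inequalities between vectors or matrices are entrywise.

**Lemma 7.** *For an $n\times n$ preference matrix $Y$ and $a\ge0$, the matrix $D+aI-\alpha Y$ has a nonnegative inverse, and*
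$$1+\alpha\mathbf 1^\top(D+aI-\alpha Y)^{-1}\mathbf 1\ \le\ \prod_{i=1}^n\frac{2a+2i-1+\alpha}{2a+2i-1-\alpha}. \tag{5}$$
*Equality holds for a linear order.*

*Proof.* Put $M_z=D+aI-zY$ and $J=\mathbf 1\mathbf 1^\top$. The column sums of $\alpha Y(D+aI)^{-1}$ are at most $\alpha$, so the Neumann series gives $M_\alpha^{-1}\ge0$.

Since $Y+Y^\top=J$, we have $M_\alpha+\alpha J=M_{-\alpha}^\top$. By the matrix determinant lemma, the left side of (5) equals $\det M_{-\alpha}/\det M_\alpha$.

Both $M_\alpha$ and $M_{-\alpha}$ have a positive diagonal and are strictly diagonally dominant by columns. Their eigenvalues therefore have positive real part. For such numbers, the principal logarithm is $\log\lambda=\int_0^\infty(e^{-t}-e^{-\lambda t})\,dt/t$. Summing over the eigenvalues, whose nonreal members come in conjugate pairs, gives
$$\log\frac{\det M_{-\alpha}}{\det M_\alpha}=\int_0^\infty e^{-at}\phi_t(\alpha)\,\frac{dt}t, \tag{6}$$
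where
$$\phi_t(z)=\operatorname{tr}e^{-t(D-zY)}-\operatorname{tr}e^{-t(D+zY)} .$$

We first evaluate $\phi_t(1)$. Note that $(D+Y)^\top=D-Y+J$, and that
$$\mathbf 1^\top(D-Y)=0,\qquad \mathbf 1^\top(D-Y+J)=n\mathbf 1^\top .$$
Thus $D-Y$ and $D-Y+J$ both preserve the hyperplane $\mathbf 1^\perp$, and they agree on it. Their remaining eigenvalues are $0$ and $n$, respectively. Hence $\phi_t(1)=1-e^{-nt}$ for every $Y$.

Next, fix $t>0$, and put $Y_0=Y-I/2\ge0$ and
$$\psi(z)=\operatorname{tr}e^{-tD+ztY_0}=e^{-nt}\operatorname{tr}e^{t(nI-D)+ztY_0}.$$
Since $nI-D\ge0$, all Taylor coefficients of $\psi$ are nonnegative. Let $\psi_0$ and $\psi_1$ be its even and odd parts. From $\phi_t(z)=e^{zt/2}\psi(z)-e^{-zt/2}\psi(-z)$, we obtain
$$\frac{\phi_t(z)}{2\sinh(zt/2)}=\psi_0(z)+z\coth(zt/2)\cdot\frac{\psi_1(z)}{z}.$$
The functions $\psi_0(z)$, $z\coth(zt/2)$ and $\psi_1(z)/z$ are nonnegative and nondecreasing for $z>0$. Comparing $z=\alpha$ with $z=1$ yields
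$$\phi_t(\alpha)\le\frac{\sinh(\alpha t/2)}{\sinh(t/2)}\,(1-e^{-nt}). \tag{7}$$

For a linear order, $Y_0$ is strictly triangular. Then $\psi$ is constant, and (7) is an equality for every $t$. By (6), a linear order therefore maximizes the ratio of determinants. Its matrix $M_z$ is triangular with diagonal entries $a+i-(1+z)/2$, which gives the right side of (5). ∎

**Proof of Theorem 1.** The case $k=K$ is trivial. Let $|A|=k<K$ and $B=[K]\setminus A$, and put $f_j=(1-\alpha)\sum_{i\in A}G_{i,j}$. The columns of $(1-\alpha)G$ are probability vectors, so $0\le f_j\le1$. Moreover, $Kv(A)=\sum_jf_j$.

For $j\in B$, the identity $G=I+\alpha GS$ gives $d_jf_j=\alpha\sum_iy_{i,j}f_i$. In particular, $f_j\le\alpha$. With $a_j=\sum_{i\in A}y_{i,j}\le k$, it follows that
$$(d^B_j+a_j)f_j\le\alpha a_j+\alpha\sum_{i\in B}y_{i,j}f_i .$$
Adding $(k-a_j)f_j\le\alpha(k-a_j)$ shows that $f_B^\top(D_B+kI-\alpha Y_B)\le\alpha k\mathbf 1^\top$. We multiply by the nonnegative inverse and apply Lemma 7 with $a=k$:
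$$Kv(A)\le k+f(B)\le k\big(1+\alpha\mathbf 1^\top(D_B+kI-\alpha Y_B)^{-1}\mathbf 1\big)\le k\,\frac{\Gamma_K}{\Gamma_k}.$$

If $A$ consists of the first $k$ options of a linear order, then $f=1$ on $A$, all $a_j$ equal $k$, and $Y_B$ is a linear order. The last display then holds with equality throughout. ∎

**Proof of Corollary 2.** Put $U(B)=b+\alpha\pi(B)$ and $U=U([K])$. By (2), $v_{(1)}\le U$.

For nonempty $B$, reciprocity gives $\sum_{i,j\in B}\pi_iy_{i,j}\pi_j=\pi(B)^2/2$. Hence $\sum_{i\in B}\pi_iv_i\ge b\pi(B)+\alpha\pi(B)^2/2$, and so
$$U(B)\le2\max_{i\in B}v_i. \tag{8}$$
Taking $B=[K]$ proves (a).

Now let $|A|=k\ge1$ and $B=[K]\setminus A$. For $i\in A$, equation (2) gives
$$d^A_i\pi_i\le v_i\le U(B)+\alpha\sum_{l\in A}y_{i,l}\pi_l. \tag{9}$$

For (b), let $A$ index the $k$ largest scores. Substituting $\pi_l\le v_l/d_l^A$ into (9) yields
$$v_A\le U(B)\,(I-\alpha Y_AD_A^{-1})^{-1}\mathbf 1=\frac{kU(B)}{1-\alpha}\,v',$$
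where $v'$ is the score vector of $Y_A$. We sum over the $j$ largest coordinates of $v_A$, apply Theorem 1 to $v'$, and use (8). This gives
$$v_{(j)}\le\frac{2}{1-\alpha}\cdot\frac{\Gamma_k}{\Gamma_j}\,v_{(k+1)} .$$

For (c), let $k=\lceil d_i\rceil\le\min\{K,2d_i\}$, and let $A$ index the $k$ largest entries of $\pi$. By (9), $(D_A-\alpha Y_A)\pi_A\le U(B)\mathbf 1$. Lemma 7 with $a=0$ then gives $U=U(B)+\alpha\pi(A)\le\Gamma_kU(B)$. The weights $y_{l,i}$ lie in $[0,1]$ and sum to at most $k$, so
$$v_i=U-\alpha\sum_ly_{l,i}\pi_l\ \ge\ U-\alpha\pi(A)=U(B)\ \ge\ \frac{v_{(1)}}{\Gamma_k}.$$
Since $\Gamma_k\lesssim d_i^\alpha$, this proves (c). ∎

## Appendix B. Proof of Theorem 3

**Lemma 8.** *There are constants $c_0\in(0,1/8]$ and $C_0\ge1$ with the following property. Consider an instance from Section 4 with $\max_i\theta_i\le c_0\kappa^{-\alpha}$. Suppose that $a\in Q$ satisfies, for all other $i\in Q$,*
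$$\theta_a\ge\theta_i,\qquad\rho_a\ge\rho_i,\qquad\kappa^\alpha(\theta_a-\theta_i)+(\rho_a-\rho_i)\ge C_0\epsilon .$$
*Then the instance lies in $\mathcal Y_\epsilon$, and its top-$\kappa$ set consists of the ladder and $a$.*

*Proof.* For $i\in Q$, we have $3|Q|/8\le d_i\le K$ and $v_i\ge b$. Since $|Q|>K/2$ and $v(Q)\le1$, it follows that $\pi(Q)\asymp1/K$. By (2), the crowd scores are
$$v_i=b+\alpha\sum_{l\in Q}\big(\tfrac12-\rho_l\big)\pi_l+\alpha\pi(Q)\rho_i+\alpha\pi_1\theta_i . \tag{10}$$

Suppose that $\kappa\ge2$, and put $U_j=b+\alpha\sum_{l>j}\pi_l$. For $2\le j\le\kappa-1$, equation (2) reads $(j-\frac12)\pi_j=U_j+\frac\alpha2\pi_j$. This implies $U_{j-1}=U_j\Gamma_j/\Gamma_{j-1}$. As $U_{\kappa-1}\asymp1/K$, we obtain $U_1\asymp\kappa^\alpha/K$. For the top option, (2) reads
$$\Big(\frac{1-\alpha}2+\sum_{i\in Q}\theta_i\Big)\pi_1=U_1-\alpha\sum_{i\in Q}\theta_i\pi_i\ \in\ \big[\tfrac78U_1,\,U_1\big].$$
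Thus $\pi_1\asymp\kappa^\alpha/K$, uniformly over all instances of Section 4.

We can therefore choose $c_0$ so that $\pi_1\theta_i\le\pi(Q)/8$ for all $i\in Q$. For $\kappa=1$, this holds trivially. By (10), every crowd score is then at most $b+\frac34\alpha\pi(Q)\lesssim1/K$. Every ladder score is at least $b+\frac78\alpha\pi(Q)$, so the ladder ranks above the crowd.

Finally, (10) gives $v_a-v_i\gtrsim C_0\epsilon/K$. This is at least $\epsilon v_i$ if $C_0$ is large enough. ∎

We use the change-of-measure inequality of Kaufmann et al. (2016, Lemma 1). Let $Y,Y'\in\mathcal Y_\epsilon$ have different top-$\kappa$ sets, and suppose that the entries in which they differ lie in $(0,1)$. If an $(\epsilon,\delta)$-correct algorithm compares the pair $\{i,j\}$ a total of $N_{i,j}$ times, then
$$\sum_{i<j}\mathbb E_Y[N_{i,j}]\,\mathrm{kl}(y_{i,j},y'_{i,j})\ \ge\ \log\frac1{2.4\delta}\ \ge\ \frac13\log\frac1\delta . \tag{11}$$
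Here $\mathrm{kl}$ is the Bernoulli divergence, which satisfies $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

Put $\epsilon_0=c_0/(4C_0)$, $\eta=C_0\epsilon$ and $h=\eta\kappa^{-\alpha}$, so that $2\eta\le c_0/2$. In each of the following two families, Lemma 8 applies to the base instance with $a=\kappa$. It applies to the $i$th alternative with $a=i$, where $i$ ranges over the $K-\kappa\ge K/2$ other crowd members.

*First family.* All $\theta_l$ are zero. The base instance has $\rho_\kappa=\eta$ and all other $\rho_l=0$. The $i$th alternative changes $\rho_i$ to $2\eta$.

Only pairs containing $i$ are affected, each with divergence $O(\eta^2)$. By (11), the expected number of comparisons involving $o_i$ in the base instance is at least $c\epsilon^{-2}\log(1/\delta)$. Summing over $i$ counts each comparison at most twice, so the total is at least $cK\epsilon^{-2}\log(1/\delta)$. This settles $\kappa=1$, where $H\le3K/\epsilon^2$.

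*Second family.* Let $\kappa\ge2$, let all $\rho_l$ be zero, and put $\theta=c_0/(2K)$. The base instance has $\theta_\kappa=\theta+h$ and all other $\theta_l=\theta$. The $i$th alternative changes $\theta_i$ to $\theta+2h$. In every instance, the $\theta_l$ are at most $c_0\kappa^{-\alpha}$ and sum to at most $1$.

Only the pair $\{1,i\}$ is affected, with divergence at most $5h^2/(\theta+2h)$. Applying (11) for each $i$ and summing bounds the expected total in the base instance from below by
$$\frac K2\cdot\frac{\theta+2h}{15h^2}\,\log\frac1\delta\ \gtrsim\ \Big(\frac{\kappa^{2\alpha}}{\epsilon^2}+\frac{K\kappa^\alpha}\epsilon\Big)\log\frac1\delta .$$

The larger of the two bounds is at least $cH\log(1/\delta)$. ∎

## Appendix C. Proofs for Section 5

The entry $G_{t,i}$ measures how an error made at $o_i$ propagates to the score of $o_t$. We bound it first.

**Lemma 9.** *For every preference matrix and all $t,i\in[K]$,*
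$$\sum_lG_{t,l}v_l\lesssim Lv_t,\qquad G_{t,i}\lesssim\mathbb I\{i=t\}+\frac1{d_i}+\frac{Lv_t}{v_{(1)}} .$$

*Proof.* We have $Gv=b\sum_{\ell\ge0}(\ell+1)(\alpha S)^\ell\mathbf 1$. In coordinate $t$, the terms with $\ell<\ell_0$ contribute at most $\ell_0v_t$. The others contribute at most $\sum_{\ell\ge\ell_0}(\ell+1)\alpha^\ell$, which is below $b\le v_t$ for some $\ell_0\lesssim L$. This proves the first claim.

Write $g_l=G_{t,l}$. By Corollary 2(c) and $d_l\ge1/2$, we have $v_l\gtrsim v_{(1)}/d_l$. The first claim thus gives
$$\Lambda:=\sum_l\frac{g_l}{d_l}\lesssim\frac{Lv_t}{v_{(1)}} .$$
For $r>0$, let $\Phi(r)$ be the maximum of $\sum_lz_lg_l$ over $z\in[0,1]^K$ with $\sum_lz_l\le r$. Rescaling $z$ shows that $\Phi(r)/r$ is nonincreasing. From $G=I+\alpha GS$,
$$g_i\le\mathbb I\{i=t\}+\alpha\Phi(d_i)/d_i. \tag{12}$$

Split the sum defining $\Phi(r)$ according to whether $d_l\le r$. The terms with $d_l\le r$ contribute at most $r\Lambda$. By (12), the others contribute at most $1+\alpha\Phi(r)$. Hence $\Phi(r)\le(1+r\Lambda)/(1-\alpha)$, and substituting this into (12) proves the second claim. ∎

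**Proof of Theorem 4.**

*Step 1: The pilot phase.* Let $\tau$ be the number of independent trials with success probability $q$ needed for $M$ successes. By the Chernoff bound, for $0<s\le1$, the ratio $M/\tau$ is within a factor $e^s$ of $q$, except with probability $2e^{-cs^2M}$.

We apply this to the losses of each option, with $q=d_j/K$ and $s=\gamma$. We also apply it to the appearances of each option in an infinite sequence of draws from $v$, with $s=1$. Multiplicative bounds on all coordinates pass to order statistics. A union bound therefore gives an event $\mathcal E$ of probability at least $0.9$ on which
$$e^{-\gamma}\le\hat d_j/d_j\le e^\gamma\ \text{ for all } j,\qquad e^{-1}\le\hat u/v_{(1)}\le e,\qquad e^{-1}\le\hat w/w\le e .$$

By (3), estimating the losses costs $M_1\sum_jK/d_j\lesssim KL^4/\epsilon^2$ comparisons in expectation.

One draw from $v$ makes, on average, $\alpha v_j/(1-\alpha)$ steps from $o_j$, each at expected cost $K/d_j$. By Corollary 2(a,b), its expected cost is $O(K\pi([K]))=O(K\kappa^\alpha w)$. On $\mathcal E$, at most $eM_2/w$ draws are made. The first $\lfloor eM_2/w\rfloor$ draws have expected cost $O(LK\kappa^\alpha)$.

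In Steps 2–5, we condition on a pilot outcome in $\mathcal E$. There are then $O(L)$ nonempty blocks, and $|B_r|\lesssim2^r$ by (3).

*Step 2: One call of FLOW.* Let $F=\sum_{j\in B}y_{i,j}p_j$. Then $\mathrm{Wins}(\mu)$ is Poisson with mean $\mu F$, and its expected cost is $\mu\,p(B)$. The output of FLOW thus has mean $F$ and variance $F\,\mathbb E[1/\mu]$.

A Poisson variable $W$ with mean $m>0$ satisfies $\mathbb E[1/(W+1)]=(1-e^{-m})/m\le1/m$. Since $1/\mu\le\min\{\beta,\sigma/(W+1)\}$, we get
$$\operatorname{Var}(\mathrm{FLOW})\le\min\{\beta F,\sigma^2\},\qquad\mathbb E[\text{cost}]=p(B)\Big(\frac1\beta+\frac2\sigma+\frac F{\sigma^2}\Big). \tag{13}$$

*Step 3: Bias.* Let $\hat S=Y\hat D^{-1}$. By Step 2, $\bar x^\ell:=\mathbb Ex^\ell=b\sum_{k=0}^\ell(\alpha\hat S)^k\mathbf 1$. For $k\le T$, we have $e^{-\epsilon/8}S^k\le\hat S^k\le e^{\epsilon/8}S^k$. The terms with $k>T$ in $v=b\sum_k(\alpha S)^k\mathbf 1$ have total mass $\alpha^{T+1}\le\epsilon b/8$. Consequently,
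$$\bar x^\ell\le2v\quad(\ell\le T),\qquad|\bar x^T_t-v_t|\le\epsilon v_t/4. \tag{14}$$

*Step 4: Variance.* Put $\xi^\ell=x^\ell-b\mathbf 1-\alpha\hat Sx^{\ell-1}$. Given the past, the coordinates of $\xi^\ell$ are independent and centered. Hence the variables $\xi^k_i$ are pairwise uncorrelated. Since $x^\ell-\bar x^\ell=\sum_{k=1}^\ell(\alpha\hat S)^{\ell-k}\xi^k$,
$$\operatorname{Var}x^\ell_t=\sum_i\sum_{k=1}^\ell\big[(\alpha\hat S)^{\ell-k}\big]_{t,i}^2\,\mathbb E(\xi_i^k)^2\ \le\ 2\sum_iG_{t,i}^2\max_{k\le\ell}\mathbb E(\xi^k_i)^2 . \tag{15}$$
Summing (13) over the blocks and using (14) gives $\mathbb E(\xi^k_i)^2\lesssim\min\{\beta v_i,L\sigma^2\}$.

By Lemma 9 and (3), we can write $G_{t,i}\le a_i+\lambda$ with $a_i,\lambda\ge0$, where $\sum_ia_i^2\lesssim1$ and $\lambda\lesssim Lv_t/v_{(1)}$. Either $G_{t,i}\le2a_i$ or $G_{t,i}\le2\lambda$, so
$$G_{t,i}^2\le4a_i^2+2\lambda G_{t,i}.$$
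In (15), we pair the first term with the bound $L\sigma^2$ and the second with $\beta v_i$. The first claim of Lemma 9 then yields
$$\operatorname{Var}x_t^\ell\lesssim L\sigma^2+L^2\beta v_t^2/v_{(1)} .$$
For sufficiently small $c_1$, it follows that
$$\operatorname{Var}x^\ell_t\le(\epsilon/4)^2\max\{v_t,w\}^2\qquad(\ell\le T). \tag{16}$$

By (14), (16) and Chebyshev's inequality, each coordinate of $x^T$ satisfies (4) with probability at least $8/9$. By Hoeffding's inequality and a union bound, the median of $\lceil CL\rceil$ runs satisfies (4) in all coordinates with probability at least $0.9$.

*Step 5: Cost.* Consider one iteration with input $x$ and weights $p=\hat D^{-1}x$. Summing (13) over all $i$ and $B$ gives the conditional expected cost
$$K\|p\|_1\Big(\frac1\beta+\frac2\sigma\Big)+\frac1{\sigma^2}\sum_rp(B_r)\sum_{j\in B_r}d_jp_j . \tag{17}$$

By (14) and Corollary 2, $\mathbb E\|p\|_1\lesssim\pi([K])\lesssim v_{(1)}\lesssim\kappa^\alpha w$. The first term of (17) thus has expectation $O(KL^2/\epsilon^2+\sqrt L\,K\kappa^\alpha/\epsilon)$.

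For the second term, the Cauchy–Schwarz inequality and $|B_r|\lesssim2^r$ give
$$\sum_rp(B_r)\sum_{j\in B_r}d_jp_j\lesssim\sum_r2^{-r}x(B_r)^2\lesssim\|x\|_2^2 .$$
By (14), (16) and Corollary 2(b),
$$\mathbb E\|x\|_2^2\lesssim\sum_t\max\{v_t,w\}^2\lesssim w^2\Big(K+\sum_{j\le\kappa}(\kappa/j)^{2\alpha}\Big)\lesssim w^2L\,(K+\kappa^{2\alpha}).$$
The last step uses $(\kappa/j)^{2\alpha}\le(\kappa+\kappa^{2\alpha})/j$. The second term of (17) therefore has expectation $O(L^2(K+\kappa^{2\alpha})/\epsilon^2)$.

One iteration thus costs $O(HL^2)$ in expectation, and SPI performs $O(L^2)$ iterations.

*Step 6: Confidence.* Let $N$ be the total cost of SPI. Steps 1 and 5 show that $\mathbb E[N\,\mathbb I\{\mathcal E\}]\le CHL^4$. We abort SPI, returning the zero vector, if it would exceed ten times this bound. By Markov's inequality, the capped algorithm satisfies (4) with probability at least $0.7$.

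Among $O(\log(1/\delta))$ independent trials, more than half succeed with probability at least $1-\delta$. Their coordinatewise median then satisfies (4). ∎

**Proof of Corollary 5.** Suppose that (4) holds with accuracy $\epsilon/4$. Every top option then has an estimate of at least $(1-\epsilon/4)(1+\epsilon)w\ge(1+\epsilon/2)w$. Every other estimate is at most $(1+\epsilon/4)w$. This proves the first claim.

For the race, (4) holds in all rounds with probability at least $1-\delta$. On this event, $|\hat v_{(\kappa+1)}-w|\le\epsilon_rw$ in round $r$. When the race stops, each selected option has $\hat v_i>(1+\epsilon_r)w$, and hence $v_i>w$. The answer is therefore correct.

Moreover, $\hat v_{(\kappa)}\ge(1-\epsilon_r)(1+\epsilon)w$. The race thus stops once $1+\epsilon>(1+\epsilon_r)^2/(1-\epsilon_r)^2$, which holds when $\epsilon_r\le\epsilon/8$. This happens after $O(L)$ rounds. The budgets of Theorem 4 grow geometrically with $r$, so their sum is $O(HL^4\log(L/\delta))$. ∎

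## Appendix D. Proof of Theorem 6

*Lower bound.* We use the notation of Appendix B, with all $\rho_l=0$ and $\theta=c_0\kappa^{-\alpha}/2$. The base instance has $\theta_\kappa=\theta+h$, $\theta_{\kappa+1}=\theta$, and all other $\theta_l=0$. The alternative changes $\theta_{\kappa+1}$ to $\theta+2h$.

By Lemma 8, both instances lie in $\mathcal Y_\epsilon$ and have different answers. They differ in one pair, with divergence $O(h^2/\theta)=O(\epsilon^2\kappa^{-\alpha})$. Hence (11) gives
$$\mathbb E N_{1,\kappa+1}\gtrsim\kappa^\alpha\epsilon^{-2}\log(1/\delta).$$
For a non-adaptive algorithm, the expectations $\mathbb EN_{i,j}$ do not depend on the instance. Relabeling the options proves the same bound for each of the $\binom K2$ pairs.

*Upper bound.* First, compare each ordered pair $n=\lceil CL/\gamma^2\rceil$ times, and let $\hat d_j$ be the empirical column sums. Each $n\hat d_j$ is a sum of independent Bernoulli variables with total mean $nd_j\ge n/2$. By the Chernoff bound, all $\hat d_j$ are within a factor $e^\gamma$ of $d_j$ with probability at least $0.9$. We condition on such an outcome. This phase costs $O(K^2L^3/\epsilon^2)$.

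Starting from $x^0=b\mathbf 1$, compute $x^\ell=b\mathbf 1+\alpha\hat Y^\ell\hat D^{-1}x^{\ell-1}$ for $\ell\le T$. Here each entry of $\hat Y^\ell$ is the mean of its own $n'$ fresh comparisons. The derivations of (14) and (15) apply unchanged.

We show by induction on $\ell$ that $\operatorname{Var}x^\ell_t\le(\epsilon/4)^2v_tw$ for all $t$. This is trivial for $\ell=0$. If it holds before step $\ell$, then $\mathbb E(x_j^{k-1})^2\lesssim v_jv_{(1)}$ for $1\le k\le\ell$. Using $d_j\ge1/2$ and (2), we obtain
$$\mathbb E(\xi^k_i)^2\lesssim\frac1{n'}\sum_j\frac{y_{i,j}\,\mathbb E(x^{k-1}_j)^2}{d_j^2}\lesssim\frac{v_{(1)}}{n'}\sum_jy_{i,j}\pi_j\lesssim\frac{v_{(1)}v_i}{n'} .$$
Since $G_{t,i}\le1/(1-\alpha)$, inequality (15), Lemma 9 and Corollary 2(b) give
$$\operatorname{Var}x^\ell_t\lesssim\frac{Lv_tv_{(1)}}{n'}\lesssim\frac{L\kappa^\alpha}{n'}\,v_tw .$$
The implied constant is independent of $\ell$ and $n'$, so $n'=\lceil CL\kappa^\alpha/\epsilon^2\rceil$ closes the induction. In particular, (16) holds.

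As in Appendix C, the median of $O(L)$ runs satisfies (4) with conditional probability at least $0.9$. Taking the median over $O(\log(1/\delta))$ independent repetitions of the whole procedure raises the confidence to $1-\delta$.

All comparisons are fixed in advance, and their number is $O(K^2\kappa^\alpha\epsilon^{-2}L^3\log(1/\delta))$. Running the procedure with accuracy $\epsilon/4$ identifies the top-$\kappa$ set, as in Corollary 5. ∎
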